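# A Randomized Method for Convex Minimization with Almost Linear Storage and Polynomially Many Exact Line Searches

Claude

*Autonomous unpublished manuscript*

## Abstract

On a strictly convex quadratic, the conjugate gradient method stores a few vectors and stops after $n$ exact line searches, whatever the condition number. We prove a counterpart for general convex functions. Let $f$ be convex and $L$-Lipschitz on $\mathbb R^n$, possibly nonsmooth, with an initial level set of radius at most $R$, and put $\nu=n\log(nLR/\varepsilon)$. For each fixed $\delta>0$, a randomized method finds an $\varepsilon$-minimizer using $O(\nu^{1+\delta})$ bits and a number of exact line searches polynomial in $\nu$. This is an oracle complexity result: storage is counted between line searches, search lines may be specified with unlimited precision, and the read-only random seed is free. The main tool is a theorem showing that the Hessian of a suitably normalized convex function, averaged over a random subspace of dimension about $\nu^\delta$, is nondegenerate in all $n$ directions.

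**Keywords:** *Convex optimization; limited memory; exact line search; oracle complexity.*

**AMS Subject Classification (2020):** 90C25, 90C60, 52A41.

## 1 Introduction

We study the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

with $f$ convex. Conjugate gradient methods and their relatives are used for (1) because they store only a few vectors; see [1–4]. Hu and Wan [1] put such methods in the general form

$$d_k=D(g_k,\dots,g_{k-l_1},d_{k-1},\dots,d_{k-1-l_2}), \tag{2}$$

where $g_k$ is the gradient, $d_k$ is the search direction and $D$ is an arbitrary function. They asked which choices of $D$ are efficient, and proved global convergence for a range of two-term choices.

Behind their question lies a broader one: how efficient can a line search method be if it stores few vectors? For quadratics, $n$ exact line searches suffice [2]. For general convex functions, the published guarantees of low-storage methods grow like a power of $1/\varepsilon$ or of the condition number, or exponentially in a power of $n$ [5,6,8]. Cutting plane methods need only polynomially many steps in $n$ and $\log(1/\varepsilon)$, but they store $n^2$ numbers. Whether both advantages can be combined has been studied in [7–14].

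We show that they can be combined when line searches are exact. For a Lipschitz convex function with a bounded level set, we give a randomized method that stores about $\nu^\delta$ vectors and makes polynomially many line searches. Storage is measured in bits, so a matrix cannot be hidden in the digits of a stored number. The method does use real-valued queries and a free read-only random seed, and we claim no bound on its arithmetic cost.

The idea is to store a few random directions in place of a variable metric. The curvature of $f$ near their span determines a good metric, and line searches recompute any entry of this metric when it is needed.

Section 2 describes the model and the method. Section 3 proves convergence and the complexity bound. Section 4 compares the result with earlier work, and Section 5 concludes.

## 2 Framework of the Method

An **exact line search** takes $x,d\in\mathbb R^n$ and returns $\alpha$, $f(x+\alpha d)$ and $g$, where

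$$\alpha\in\arg\min_t f(x+td),\qquad g\in\partial f(x+\alpha d),\qquad g^Td=0. \tag{3}$$

Ties are broken by any fixed measurable rule. The choice $d=0$ gives an ordinary evaluation of $f$ and a subgradient, and we count it as a line search. For a convex function $F$, write $F^d(x)=\min_tF(x+td)$. Thus (3) supplies the value and a subgradient of $f^d$ at $x$.

We count storage as in [7]. A method holds a word of bits. It computes $(x,d)$ from this word, and then overwrites the word by a function of the word and the answer. These functions are arbitrary. A randomized method is a probability distribution over such methods. Equivalently, the functions may read a random seed that is independent of $f$ and is not counted as storage.

We translate and scale the problem so that $x_0=0$ and $L=R=1$ (see Assumption 1 in Section 3). Let $n\ge2$ and $\varepsilon,\delta\in(0,1)$, and put

$$B=\lceil\log_2(n/\varepsilon)\rceil,\qquad \nu=nB,\qquad m=\lceil\nu^{\delta/2}\rceil .$$

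Constants in $O(\cdot)$ depend only on $\delta$. By decreasing $\varepsilon$, we may assume that $\nu$ exceeds any such constant. The unit ball is $\mathbb B$, the Laplacian is $\Delta$, and $\zeta$ denotes a standard Gaussian vector.

An event is **very likely** if, for any prescribed constant $c$, the constants in the relevant $O(B)$ bounds can be chosen so that it fails with probability at most $2^{-cB}$. Since $\nu\le2^{2B}$, an intersection of $\nu^{O(1)}$ such events is very likely.

An $n\times n$ matrix is **implicit** if its entries have $O(B)$ bits and each can be recomputed, from the stored data and the seed, with $\nu^{O(1)}$ line searches and $O(\nu)$ additional bits. A **$\rho$-rounding** of a convex body $K$ is a stored point $z$ and an implicit matrix $A$ with $z+A\mathbb B\subseteq K\subseteq z+\rho A\mathbb B$.

Two devices keep the storage finite.

**(a)** Suppose that two calls produce real numbers $a_1,a_2$ with $|a_1-a_2|<2^{cB}$. Storing $a_1$ modulo $2^{cB+2}$, rounded to $O(B)$ bits, suffices to find $a_1-a_2$ within $2^{-cB}$. So a difference quotient of size $2^{O(B)}$ costs $O(B)$ bits, however small its increment is.

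**(b)** Suppose that a random vector has a density $\varrho$ with total variation $\int|\nabla\varrho|\le2^{O(B)}$. Compute and store it to accuracy $\varepsilon_1^2$, and add a seed vector with independent coordinates uniform on $[-\varepsilon_1,\varepsilon_1]$. Its law changes by at most $2^{O(B)}\varepsilon_1$ in total variation distance. With $\varepsilon_1=2^{-cB}$ and $c$ large, we may therefore treat the vector as stored exactly.

We now define the metric. The stored data are a point $z$, two levels $\ell_k>\ell_{k+1}>f(z)$, and vectors $u_0$, $y$ and $y_{ij}$ for $1\le i,j\le m$. For $\ell\in[\ell_{k+1},\ell_k]$, let

$$\phi_\ell(x)=\inf\{t>0:\ f(z+x/t)\le\ell\}$$

be the gauge of the level set about $z$. Let $h\gg h'>0$ be increments, to be chosen in Section 3, and let $\tau=\nu^{-9}$.

One sample uses the following independent variables from the seed:

- $c$ and $c'$, uniform on the unit sphere of $\mathbb R^m$;
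- $\ell$, $t$ and $s$, uniform on $[\ell_{k+1},\ell_k]$, $[0,\tau]$ and $[-4\nu,4\nu]$;
- $\xi$, with a fixed smooth density supported in $\mathbb B$.

Write $\phi=\phi_\ell$, $\psi=\max\{\phi,1\}$ and $\psi_h(x)=\mathbb E_\xi\psi(x+h\xi)$. Put

$$u=u_0+\sum_{i,j}c_ic'_j\,y_{ij},\qquad u'=u+h\xi,\qquad \Gamma(s)=(\nabla\phi^{\,d})(u')\big|_{d=y+su'}, \tag{4}$$

$$H=\nabla^2\psi_h(u+ty),\qquad G=\nabla\phi(u'),\qquad b=\frac{\Gamma(s+h')-\Gamma(s)}{h'} . \tag{5}$$

Only the separate laws of $H$, $G$ and $b$ matter, and we give each its own copy of $\ell$. With $N$ independent samples, define

$$M=I+\frac1N\sum_{e=1}^N\big(H_e+G_eG_e^T+b_eb_e^T\big). \tag{6}$$

**Remark 1:** *The term $H$ detects curvature that is spread out. The term $b$ detects curvature concentrated on edges or other thin sets, which a random point misses but a tangent line touches.*

Write $K(\ell)=\{f\le\ell\}\cap2\mathbb B$. The method is as follows.

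**Algorithm 1:**

Step 0. Let $\ell_0=2$, with the rounding $(0,2I)$ of $K(\ell_0)=2\mathbb B$. Let $k:=0$.

Step 1. From the current rounding, use Lemma 2 to compute $z$ and an implicit $A$ such that

$$z+2A\mathbb B\subseteq K(\ell_k)\subseteq z+6nA\mathbb B. \tag{7}$$

Step 2. Let $\gamma=\ell_k-f(z)$. If $\gamma\le\varepsilon/(4n)$, output the better of $z$ and $x_0$, and stop. Otherwise choose an $O(B)$-bit number $\ell_{k+1}\in[\ell_k-\gamma/2,\ \ell_k-\gamma/4]$.

Step 3. Compute $u_0$ by Lemma 3. Draw $y$ and the $y_{ij}$ independently from $N(0,AA^T)$, and store them.

Step 4. Erase the old rounding. Obtain a rounding of $K(\ell_{k+1})$ from $z$ and the matrix (6), by Lemma 1. Set $k:=k+1$ and return to Step 1.

Each iteration uses a fresh part of the seed. If the method would exceed its bound on storage or line searches, it outputs $x_0$.

## 3 Global Convergence and Complexity

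We make one assumption on Problem (1).

**Assumption 1:**

(1) The function $f:\mathbb R^n\to\mathbb R$ is convex and normalized by $f(x_0)=0$. The level set $\{f\le0\}$ lies within distance $R$ of $x_0$.

(2) Every subgradient at a point of $\{f\le3LR\}$ has norm at most $L$.

**Remark 2:** *Two reductions are available after scaling.*

*First, the largest 1-Lipschitz convex minorant of $f$ has the same values and subgradients on $\{f\le3\}$, and exceeds 3 elsewhere. From an answer with value above 3, the method uses only that fact. So we may assume that $f$ is 1-Lipschitz.*

*Second, the output always satisfies $f\le0$. So we may assume that the minimum $f^*=f(x^*)$ is below $-\varepsilon$. Convexity then gives $\{f\le2\}\subseteq(7/\varepsilon)\mathbb B$.*

We begin with three lemmas that implement Steps 1, 3 and 4.

**Lemma 1:** If $M$ is implicit and symmetric, with $2^{-O(B)}I\preceq M\preceq2^{O(B)}I$, then there is an implicit $T$ with $\|T^TMT-I\|\le1/100$.

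**Proof:** Scale $M$ to have integer entries. Each minor has $O(\nu)$ bits. Modulo a prime $p>n$, the traces of the first $n$ powers of a square submatrix can be computed one column at a time, using $O(n)$ residues. Newton's identities then give its determinant modulo $p$. Chinese remaindering over $O(\nu)$ primes of $O(\log\nu)$ bits gives the minor, with $O(\nu)$ bits and polynomially many accesses to entries.

Each entry of the inverse Cholesky factor is a signed minor divided by the square root of a product of two leading minors. Rounding these entries to $O(B)$ bits gives $T$. ∎

**Lemma 2:** From a $\rho$-rounding of $K(\ell_k)$ with $\rho=\nu^{O(1)}$, one obtains (7) with probability $1-O(\nu^{-2})$, using $\nu^{O(1)}$ line searches and $O(\nu)$ additional bits.

**Proof:** Use the coordinates of the rounding, so that $\mathbb B\subseteq K\subseteq\rho\mathbb B$. The gauge $\chi$ of $K$ is 1-Lipschitz and can be evaluated by bisection. Run the lazy Metropolis walk for $\pi\propto e^{-\chi}$, with steps uniform in $\frac1{10}\mathbb B$. By device (b), it needs $O(\nu)$ bits.

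Proposals are accepted with probability at least $0.9$. Hence two points at distance at most $1/(100n)$ have transition laws at total variation distance at most $0.7$. A log-concave law has Cheeger constant at least a constant times $(\mathbb E|X|^2)^{-1/2}$ [15,16]. So the conductance $\omega$ is at least a constant times $1/(n^2\rho)$.

If the starting density is at most $w$ times that of $\pi$, the distance to $\pi$ after $j$ steps is at most $\sqrt w(1-\omega^2/2)^j$ [17]. The uniform start on $\mathbb B$ has $w\le e\,n!\rho^n$. Thus $\nu^{O(1)}$ steps suffice.

If $X\sim\pi$ and $U$ is uniform on $K$, then

$$\mathbb EX=(n+1)\mathbb EU,\qquad \mathbb EXX^T=(n+1)(n+2)\mathbb EUU^T .$$

By Chebyshev's inequality, $\nu^{O(1)}$ runs estimate the centroid and covariance of $K$ to any inverse polynomial accuracy. Every run can be repeated from the seed, so the estimated covariance $\Sigma$ is implicit.

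A convex body with centroid $0$ and covariance $I$ lies between $\mathbb B$ and $(n+1)\mathbb B$ [15]. So (7) holds with $z$ the estimated centroid and $A=0.4\,\Sigma T$, where $T$ is given by Lemma 1 for $\Sigma$. ∎

By (7), the point $z-(x^*-z)/(3n)$ belongs to $K(\ell_k)$. Convexity therefore gives

$$\gamma\ge\frac{\ell_k-f^*}{3n+1},\qquad z+A\mathbb B\subseteq K(\ell_{k+1})\subseteq z+6nA\mathbb B. \tag{8}$$

Also $\|A\|\le1$. If the method has not stopped, then $K(\ell_k)$ contains a ball of radius $\varepsilon/(4n)$ about $x^*$, so $\|A^{-1}\|\le2^{O(B)}$. Define

$$\Phi(x)=\mathbb E_\ell\max\{\phi_\ell(x),1\}+\sqrt{1+|x|^2},\qquad \Psi(w)=\mathbb E\,\Phi(A(w+\zeta)).$$

**Lemma 3:** With $\nu^{O(1)}$ line searches and $O(\nu)$ additional bits, one finds $u_0=Aw_0$ such that, with probability $1-O(\nu^{-2})$, we have $|w_0|\le\nu^2$ and $\nabla^2\Psi\succeq\nu^{-7}I$ on $w_0+\nu^{-7}\mathbb B$.

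**Proof:** By (8), $\Phi(A\,\cdot)$ is 2-Lipschitz. So the first three derivatives of $\Psi$ have operator norm $O(1)$.

For any $x$, the point $p=z+x/\Phi(x)$ satisfies $f(p)\le\ell_k$ and $|p|\le3$. Hence $(p+x^*)/2\in K(\ell_k)$, and (7) gives $\Phi(Aw)\ge|w|/(18n)$. It follows that $\Psi(w)\ge|w|/(18n)$. It also follows that $\nabla^2\Psi\succ0$, because $\Phi$ is not affine in any direction.

Choose $\theta$ uniformly in $[-a,a]^n$, with $a=1/(36n^{3/2})$. The minimizer $w(\theta)$ of $\Psi(w)-\theta^Tw$ has norm $O(n^{3/2})$, and its Jacobian is $\nabla^2\Psi(w(\theta))^{-1}$. Integrating $\partial w_i/\partial\theta_i$ in $\theta_i$ gives

$$\mathbb E\operatorname{tr}\nabla^2\Psi(w(\theta))^{-1}=O(n^4).$$

So, with probability $1-O(\nu^{-2})$, the Hessian at $w(\theta)$ is at least $\nu^{-6}I$. It is then at least $\frac12\nu^{-6}I$ on a ball about $w(\theta)$ of radius proportional to $\nu^{-6}$. Every $\nu^{-19}$-minimizer lies in the inner half of this ball.

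We find such a point $w_0$ by the gradient method. The gradient $\nabla\Psi(w)=\mathbb E\,\zeta\,[\Phi(A(w+\zeta))-\Phi(Aw)]$ is estimated by sampling, and gauges are evaluated by bisection. All the required accuracies are inverse polynomial. ∎

The next theorem explains why few stored vectors suffice. It does not refer to the algorithm.

**Theorem 1:** For $\delta\in(0,1)$ and $q\ge1$ there are $C$ and $\nu_0$ with the following property. Let $\nu\ge\max\{n,\nu_0\}$ and $m=\lceil\nu^{\delta/2}\rceil$. Let $F$ be a convex $C^2$ function on $\mathbb R^n$ with bounded Hessian, such that $|\nabla F|\le\nu$ and $\mathbb E\nabla^2F(\zeta)\succeq\nu^{-q}I$. If the $y_{ij}$, $1\le i,j\le m$, are independent standard Gaussian vectors, then with probability at least $1-\nu^{-q}$,

$$\bar Q:=\mathbb E_{c,c'}\nabla^2F\Big(\sum_{i,j}c_ic'_jy_{ij}\Big)\succeq\nu^{-C}I, \tag{9}$$

where $c,c'$ are independent and uniform on the unit sphere of $\mathbb R^m$.

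**Proof:** We show that an approximate null vector of $\bar Q$ would also be an approximate null vector of $\mathbb E\nabla^2F(\zeta)$.

*Polynomial approximation.* For a standard Gaussian $n\times m$ matrix $X$, let $\bar H(X)=\mathbb E_{c'}\nabla^2F(Xc')$, and let $H_j$ be its Hermite component of degree $j$. For unit vectors $c',c''$, the Gaussian vectors $Xc'$ and $Xc''$ have correlation $c'^Tc''$. Hence

$$\mathbb E\|H_j\|_F^2=(j+1)\mu_j\,a_{j+1}.$$

Here $\mu_j=\mathbb Ec_1^j$, and $a_j$ is the squared $L^2$ norm of the degree $j$ component of $\nabla F$, so that $\sum a_j\le\nu^2$.

We have $\mu_j=0$ for odd $j$, and $\mu_{j+2}/\mu_j=(j+1)/(m+j)$ for even $j$. For fixed $p$ and large $m$, the numbers $j^p(j+1)\mu_j$ therefore decrease along even $j\ge2$. So, for fixed $p,J\ge0$ and large $\nu$,

$$\sum_{j>J}j^p\,\mathbb E\|H_j\|_F^2\le\nu^3m^{-J/2}. \tag{10}$$

Fix $J=J(\delta,q)$ so that the right side is at most $\nu^{-3q-1}$. Put $\eta=2\nu^{-C}$, with $C$ to be chosen. By (10), there is $J'=J'(\delta,C)$ such that $H=\sum_{j\le J'}H_j$ satisfies $\mathbb E\|H-\bar H\|^2\le\eta^4$. Note that $H(X)=\mathbb E_{c'}\nabla^2P_0(Xc')$, where the polynomial $P_0$ is a Hermite truncation of $F$.

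The operator $\mathcal N=X\cdot\nabla-\Delta$ multiplies $H_j$ by $j$. So $\mathcal P=\prod_{j=1}^J(1-\mathcal N/j)$ fixes $H_0$, annihilates $H_1,\dots,H_J$, and multiplies each later $H_j$ by a number of modulus at most $j^J$. Since $H_0\succeq\nu^{-q}I$, (10) gives

$$\Pr\big[\mathcal PH\succeq\tfrac12\nu^{-q}I\big]\ge1-4\nu^{-q-1}. \tag{11}$$

*Two orders of magnitude.* We consider random variables depending on $Y=(y_{ij})$ and $c$. Call $Z$

- **moderate** if $\Pr[|Z|>t]\le\nu^Kt^{-a}$ for all $t>0$;
- **negligible** if $\mathbb E\min\{1,|Z|\}\le\nu^K\eta^a$.

Here $a,K>0$ may depend on $\delta$ and $q$, but not on $C$. Only $\nu_0$ depends on $C$. Members of a family have common constants, and $Z\approx Z'$ means that $\|Z-Z'\|$ is negligible.

Both classes are closed under sums of $\nu^K$ terms, products of two factors, and square roots. A moderate variable times a negligible one is negligible, as one sees by truncating the former at a small negative power of $\eta$.

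Let $p$ be a nonzero polynomial of degree $r$ in one variable. Then $|p'/p|>t$ only within distance $r/t$ of the real part of a root, which is a set of Gaussian measure at most $r^2/t$. So $\partial Z/Z$ is moderate whenever $\partial$ is a partial derivative in $Y$ and, for each $c$, $Z$ is a nonzero rational function of $Y$ of degree at most $\nu^2$. Thus *differentiation preserves both classes for such rational functions*.

*Null vectors.* Let $X_c$ be the matrix with columns $\sum_ic_iy_{ij}$. It is standard Gaussian for each $c$. Put $H_c=H(X_c)$ and $\bar H_c=\bar H(X_c)$, so that $H_c\approx\bar H_c\succeq0$. By (10), the derivatives of $H$ of order at most $2J$ are moderate at $X_c$. For every matrix $V$,

$$\|\bar H_cV\|^2\le\|\bar H_c\|\,\|V^T\bar H_cV\|. \tag{12}$$

Define

$$Q=\mathbb E_cH_c,\qquad W=\eta^2(Q^2+\eta^2I)^{-1}.$$

Then $\|W\|\le1$ and $\|QW\|\le\eta$. Hence $\mathbb E\operatorname{tr}(W\bar H_cW)\le2n\eta$, and (12) gives $H_cW\approx0$.

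Call a vector $v(Y)$ **null** if it is rational and moderate and $H_cv\approx0$. The columns of $W$ are null. All rational functions below have a bounded power of $\det(Q^2+\eta^2I)$ as denominator. Their degrees are at most a constant times $nJ'$, and hence at most $\nu^2$.

*Derivatives of null vectors are null.* Let $v$ be null and fix $j$. Put

$$\Theta_i=-\frac{\partial v}{\partial y_{ij}},\qquad \Theta=\sum_ic_i\Theta_i,\qquad S_c=\mathbb E_{c'}\,c'_j\,\nabla^3P_0(X_cc')[v].$$

These $n\times n$ matrices are moderate, and $S_c$ is symmetric. Differentiating $H_cv\approx0$ with respect to $y_{ij}$ gives $H_c\Theta_i\approx c_iS_c$. Multiply by $c_i$ and sum over $i$. Since $S_c$ and $H_c$ are symmetric, we obtain

$$H_c\Theta\approx S_c\approx\Theta^TH_c,\qquad H_c\Theta_i\approx c_i\,\Theta^TH_c. \tag{13}$$

Let $l>4/\delta$ be a fixed power of two. Repeated use of (13) gives

$$H_c\Theta_{i_1}\cdots\Theta_{i_l}\approx c_{i_1}\cdots c_{i_l}\,H_c\Theta^l .$$

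There are $\binom ml>n^2$ products $\Theta_{i_1}\cdots\Theta_{i_l}$ with $i_1<\dots<i_l$. So they satisfy a linear relation whose coefficients depend only on $Y$. Normalize it so that one coefficient is 1 and the others have modulus at most 1. Then $P(c)H_c\Theta^l\approx0$, where $P$ is the multilinear form with these coefficients.

Write $c=\zeta/|\zeta|$. Some derivative of $P$ of order $l$ equals 1, so $1/P(\zeta)$ is a product of $l$ logarithmic derivatives of polynomials. Hence $1/P(c)$ is moderate, and $H_c\Theta^l\approx0$.

Convexity now lowers the exponent. If $H_c\Theta^{2r}\approx0$, then (13) gives $(\Theta^r)^T\bar H_c\Theta^r\approx0$, and (12) gives $H_c\Theta^r\approx0$. After $\log_2l$ such steps we have $H_c\Theta\approx0$. By (13), $H_c\Theta_i\approx0$ for every $i$, as claimed.

*Conclusion.* We show by induction on $|\alpha|\le2J$ that $(\partial^\alpha H)(X_c)v\approx0$ for null vectors $v$. Differentiate this relation with respect to a coordinate of $y_{ij}$. The term containing the derivative of $v$ is negligible by the induction hypothesis, because that derivative is null. The other term is $c_i(\partial\partial^\alpha H)(X_c)v$. Multiplying by $c_i$ and summing over $i$ completes the induction.

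The operator $\mathcal P$ has order $2J$ and moderate coefficients. Hence $(\mathcal PH)(X_c)W\approx0$.

Suppose that (9) fails and $\|Q-\bar Q\|\le\eta/2$. Then $Q$ has an eigenvalue in $[-\eta,\eta]$, so $\|W\|\ge\frac12$. On the event in (11), this forces $\|(\mathcal PH)(X_c)W\|\ge\frac14\nu^{-q}$. So (9) fails with probability at most

$$4\eta^2+4\nu^{-q-1}+4\nu^{q+K}\eta^a .$$

Since $a$ and $K$ do not depend on $C$, this is at most $\nu^{-q}$ when $C$, and then $\nu_0$, are large. ∎

We apply Theorem 1 to the matrix (6). We shall use the following consequence of integration by parts. If $F$ is smooth, convex and 1-Lipschitz, and $p$ has a Gaussian density $\varrho$, then

$$\mathbb E\,(1+|p|^2)\Delta F(p)\le\int\big|\nabla\big((1+|p|^2)\varrho\big)\big|\,dp. \tag{14}$$

**Lemma 4:** There are $C_1=C_1(\delta)$ and $N=\nu^{O(1)}$ such that the following holds. Suppose that (7) and the conclusion of Lemma 3 hold, that $h$ is small in terms of $n,\varepsilon,\delta$, and that $h'$ is small in terms of these and $h$. Then, with probability $1-O(\nu^{-2})$,

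$$\nu^{-C_1}I\preceq A^TMA\preceq\nu^{C_1}I.$$

**Proof:** Change coordinates by $A$, keeping the notation. Then $y$ and the $y_{ij}$ are standard Gaussian, $\phi$ is 1-Lipschitz, and the identity matrix in (6) becomes $E=A^TA\preceq I$. The right side of (14) is $\nu^{O(1)}$ for all Gaussian points below.

Write $\mathbb E'$ for expectation with the stored vectors fixed. We restrict to the event $|y|\le\nu$, whose complement has probability $O(\nu^{-2})$.

Given $y$, Lemma 3 allows us to apply Theorem 1, with $q=7$, to $F(w)=\mathbb E_{t,\xi}\Phi(u_0+w+ty+h\xi)$. The second term of $\Phi$ has Hessian at most $E$. So, with probability at least $1-\nu^{-7}$,

$$E+\mathbb E'H\succeq\nu^{-C}I. \tag{15}$$

This expectation may be carried by rare, very large values of $H$. We show that $G$ and $b$ account for them. Let $\theta<1<\Lambda$ be parameters, let $v$ be any unit vector, and put

$$\tilde H=H\,\mathbf 1[\|H\|\le\Lambda],\qquad \tilde b=\frac{b}{1+|b|/\Lambda}.$$

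*Large Hessians have nearly rank one.* Let $\lambda_1\ge\lambda_2$ be the two largest eigenvalues of $H$, and let $e$ be a unit eigenvector for $\lambda_1$. We have

$$v^THv\le\lambda_1|e^Tv|+\lambda_2,\qquad \lambda_1|e^Tv||e^Ty|\le|v^THy|+\nu\lambda_2 .$$

Hence

$$v^THv\le v^T\tilde Hv+\frac{|v^THy|}{\theta}+\mathcal E_1,\qquad \mathcal E_1=\lambda_1\mathbf 1[|e^Ty|<\theta]+\frac{2\nu\lambda_1\lambda_2}{\theta\Lambda}. \tag{16}$$

Given $t$ and the point $u+ty$, the vector $y$ is Gaussian with covariance at least $I/2$. So the event $|e^Ty|<\theta$ has conditional probability at most $2\theta$. Moreover,

$$2\lambda_1\lambda_2\le(\operatorname{tr}H)^2-\operatorname{tr}H^2=\operatorname{div}\big((\operatorname{tr}H\cdot I-H)\nabla\psi_h\big),$$

and the vector field on the right has norm at most $\operatorname{tr}H$. Integration by parts and (14) give $\mathbb E\lambda_1\lambda_2\le\nu^{O(1)}$. Therefore

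$$\mathbb E\mathcal E_1\le\nu^{O(1)}\Big(\theta+\frac1{\theta\Lambda}\Big).$$

*Variation along a segment.* The quantity $\tau\,\mathbb E_t|v^THy|$ is the variation of $v^T\nabla\psi_h(u+ty)$ on $[0,\tau]$. It is within $1/\Lambda$ of the variation over a uniform partition $t_0<\dots<t_{N_1}$, where $N_1$ depends only on $n,\varepsilon,h,\Lambda$.

If $\phi(u')<3/4$, then $\nabla\psi=0$ on the segment $u'+[0,\tau]y$. In general $\nabla\psi=\mathbf 1[\phi>1]\nabla\phi$ almost everywhere, and the indicator changes at most twice along a segment. Jensen's inequality in $\xi$ thus gives

$$\tau\,\mathbb E_t|v^THy|\le\frac1\Lambda+\mathbb E_\xi\big(3V+2|v^TG|\big), \tag{17}$$

where

$$V=\mathbf 1[\phi(u')\ge\tfrac34]\sum_i\big|v^T\nabla\phi(u'+t_{i+1}y)-v^T\nabla\phi(u'+t_iy)\big|.$$

*Parametrization by tangent lines.* We claim that

$$\mathcal E_2:=\sup_{|v|=1}\big(V-8\nu\,\mathbb E_s|v^T\tilde b|\big)_+\quad\text{satisfies}\quad\mathbb E\mathcal E_2\le\frac{\nu^{O(1)}}\Lambda,\qquad\text{and that}\quad\mathbb E|b|\le\nu^{O(1)}. \tag{18}$$

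It suffices to prove this for gauges of smooth bodies with positive curvature. Indeed, we may approximate a general body from outside by such bodies. The gradients in $V$ and $b$ then converge almost surely, since $u'$ has a density even given $y+su'$. Fatou's lemma passes (18) to the limit.

Suppose that $\phi(u')\ge3/4$, and put $\varphi(t)=\phi(u'+ty)$. On $[0,\tau]$ we have $\varphi\ge1/2$ and $|t\varphi'|\le1/4$. Define

$$s(t)=\frac{-\varphi'}{\varphi-t\varphi'},\qquad\text{so that}\qquad s'(t)=\frac{-\varphi\varphi''}{(\varphi-t\varphi')^2}.$$

The vector $\nabla\phi(u'+ty)$ is orthogonal to $y+s(t)u'$. By homogeneity it equals $\Gamma(s(t))$. The function $s(t)$ maps $[0,\tau]$ monotonically onto an interval $I_0\subseteq[-4\nu,4\nu]$. Since $|\nabla^2\phi\,y|^2\le\varphi''\Delta\phi$,

$$D_0:=\int_{I_0}|\Gamma'(s)|^2ds\le3\int_0^\tau(\phi\,\Delta\phi)(u'+ty)\,dt .$$

By (14), the right side has expectation $\nu^{O(1)}$.

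On a subinterval of $I_0$ of length at most $h'$, the oscillation of $\Gamma$ is at most $\sqrt{h'D_0}$. The mean of $\Gamma$ over $[s,s+h']$ has derivative $b$ with respect to $s$. Let $I_1=\{s:[s,s+h']\subseteq I_0\}$. Replacing each $\Gamma(s(t_i))$ by a nearby mean, in monotone order, gives

$$V\le\int_{I_1}|v^Tb|\,ds+2N_1\sqrt{h'D_0}.$$

This also holds when $I_1$ is empty. Now $\int_{I_1}|b|^2ds\le D_0$ and $|b-\tilde b|\le|b|^2/\Lambda$. So $\mathcal E_2\le D_0/\Lambda+2N_1\sqrt{h'D_0}$. This proves the first part of (18) for small $h'$.

For the second part, note that as $s$ ranges over $\mathbb R$, $\Gamma(s)$ traverses part of the closed curve $\vartheta\mapsto\nabla\phi(u'\cos\vartheta+y\sin\vartheta)$ once. By (14), this curve has expected length $\nu^{O(1)}$.

*The two bounds.* Combining (15)–(18), we obtain for all unit $v$

$$\nu^{-C}\le v^T(E+\mathbb E'\tilde H)v+\frac{24\nu}{\theta\tau}\,\mathbb E'\big(|v^TG|+|v^T\tilde b|\big)+\mathbb E'\Big(\mathcal E_1+\frac{3\mathcal E_2+1/\Lambda}{\theta\tau}\Big).$$

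The last term does not depend on $v$. Choose $1/\theta$, and then $\Lambda$, to be large powers of $\nu$. By Markov's inequality, that term is then at most $\frac12\nu^{-C}$ with probability $1-O(\nu^{-2})$. The Cauchy–Schwarz inequality now gives

$$E+\mathbb E'\big(\tilde H+GG^T+\tilde b\tilde b^T\big)\succeq\nu^{-O(1)}I.$$

The matrix in parentheses has norm at most $3\Lambda^2$ and is dominated by a term of the sum in (6). Chebyshev's inequality gives the lower bound for $M$, with $N=\nu^{O(1)}$.

The upper bound follows from Markov's inequality for each of the $N$ samples, because $|G|\le1$ and both $\mathbb E\operatorname{tr}H$ and $\mathbb E|b|$ are $\nu^{O(1)}$. ∎

It remains to compute $M$ from line searches. We need an increment $h$ at which $f$ is nearly quadratic, chosen without knowledge of $f$. For a function $F$, write $F_t(x)=\mathbb EF(x+\sqrt t\,\zeta)$.

**Lemma 5:** Fix $n$, $\Lambda\ge1$ and $\sigma>0$. The following holds for every sufficiently large integer $S$ and every 1-Lipschitz convex $f$. Let $h$ be uniform on $\{2^{-j}:S<j\le2S\}$. Let $x$ be an independent random point of $\Lambda\mathbb B$ with density at most $1/\sigma$. Then, with probability at least $1-\sigma$, either $\Delta f_{h^2}(x)>\Lambda$, or there is a matrix $0\preceq H_*\preceq2\Lambda I$ such that

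$$|g'-g-H_*w|\le\sigma h\quad\text{for all }|w|\le h/\sigma,\ g\in\partial f(x),\ g'\in\partial f(x+w). \tag{19}$$

**Proof:** For a Lipschitz convex function $F$, put

$$\mathcal I(F)=\int_{1/4}^{1/2}\!\int_{\mathbb B}|\nabla\log(1+\Delta F_t)|^2\,dw\,dt .$$

We claim that there is $\sigma'>0$ such that $\Delta F_1(0)\le\Lambda$ and $\mathcal I(F)\le\sigma'$ imply (19) for $F$, with $x=0$ and $h=1$.

Otherwise, take a sequence of counterexamples with $\mathcal I\to0$. Subtract affine functions so that $F\ge F(0)=0$. Then

$$\mathbb EF(\zeta)\le\mathbb E\,\zeta^T\nabla F(\zeta)=\Delta F_1(0)\le\Lambda .$$

So a subsequence converges locally uniformly to a convex function $F^*$ with $\mathbb EF^*(\zeta)\le\Lambda$. The same integral bound shows that the $F_t$ converge to $F^*_t$ with all derivatives for $t\in[\frac14,\frac12]$.

Hence $\Delta F^*_{1/2}$ is constant on $\mathbb B$, and by analyticity on $\mathbb R^n$. Every second directional derivative of $F^*_{1/2}$ is then harmonic and nonnegative, so it is constant. Gaussian convolution is injective, so $F^*(w)=\frac12w^TH_*w$ with $\operatorname{tr}H_*\le2\Lambda$. The subgradients of the sequence converge locally uniformly to $\nabla F^*$. This is a contradiction, and the claim follows.

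Next, the function $\lambda=\log(1+\Delta f_t)\ge0$ satisfies $2\partial_t\lambda-\Delta\lambda=|\nabla\lambda|^2$. Integrate against the density $\varrho_{2-t}$ of $N(0,(2-t)I)$. Since $\Delta f_1\le\sqrt n$, we get

$$\int_0^1\!\int|\nabla\lambda|^2\varrho_{2-t}\,dx\,dt\le2\sqrt n .$$

For $F(w)=h^{-2}f(x+hw)$, we have

$$\mathcal I(F)=\int_{h^2/4}^{h^2/2}\!\int_{\mathbb B}|\nabla\lambda(x+hw,t)|^2\,dw\,dt .$$

The time intervals for different $h$ are disjoint, and $\varrho_{2-t}$ is bounded below on $(\Lambda+1)\mathbb B$. So $\mathbb E\mathcal I(F)\le C(n,\Lambda)/(\sigma S)$. Markov's inequality completes the proof. ∎

In each iteration we draw $h$ from the seed as in Lemma 5. We choose $\sigma$ small, then $S$ large, then $h'$ small, all in terms of $n,\varepsilon,\delta$ only.

**Lemma 6:** For each constant $c_0$, there is a symmetric matrix, implicit in terms of $z,\ell_k,\ell_{k+1},u_0,y$ and the $y_{ij}$, which is very likely within $2^{-c_0B}$ of $M$.

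**Proof:** It suffices to compute one sample of $G$, $H$ and $b$ with $O(\nu)$ bits. The sum (6) can then be accumulated for one entry at a time. We work in the original coordinates.

*Reaching the level set.* Let $(p,d)$ be one of $(u',0)$, $(u+ty,0)$ and $(u',y+su')$. Let $r>0$ solve $f^d(z+rp)=\ell$. The set $\{f\le\ell\}$ contains $z+\frac\gamma2\mathbb B$ and lies in $(7/\varepsilon)\mathbb B$. So $|p|$ and $r$ very likely lie between $2^{-O(B)}$ and $2^{O(B)}$.

Because $\ell$ is uniform, the conditional density of $r$ is monotone on its support and at most $2^{O(B)}$. Bisection and device (b) therefore let us treat $r$ as known exactly.

Given $d$ and the seed, $p$ is Gaussian. Its mean, covariance and inverse covariance are very likely of size $2^{O(B)}$. Restrict to these very likely events. Then (14) and the bound on the density of $r$ give

$$\mathbb E\,\Delta f_{h^2}(z+rp)\le2^{O(B)},\qquad \mathbb E\big|\nabla f^d(z+(r+\beta)p)-\nabla f^d(z+rp)\big|\le2^{O(B)}|\beta| \tag{20}$$

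for each sufficiently small $\beta$. For nonsmooth $f^d$, the second inequality follows by mollification.

Let $g$ be the subgradient returned by the line search $(z+rp,d)$. It is normal to the level set of $f^d$, whose gauge is $\phi^d$. So, almost surely,

$$\nabla\phi^d(p)=\frac{g}{r\,g^Tp},\qquad r\,g^Tp\ge\gamma/2. \tag{21}$$

In particular, this computes $G$.

*Computing $H$.* Take $p=u+ty$, $d=0$ and $X=rp$. By (20) and Lemma 5 with $\Lambda=2^{O(B)}$, (19) very likely holds at $x=z+X$. Subgradient differences with increment $h$ along the coordinate axes then give $H_*$, by device (a).

Put $a=g/g^TX$ and $P=I-Xa^T$. Then $g^TP=0$, and

$$\frac{X+w}{1+a^Tw+\beta}=X+\frac{Pw-\beta X}{1+a^Tw+\beta}.$$

Let $|w|\le2^{O(B)}h$ and $|\beta|\le2^{O(B)}h^2$. By (19), the value of $f$ at $z$ plus this point is

$$\ell-\beta\,g^TX+\tfrac12(Pw)^TH_*Pw,$$

up to an error $2^{O(B)}(\sigma+h)h^2$. Hence, up to an error of the same form,

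$$\phi(X+w)=1+a^Tw+\frac{(Pw)^TH_*Pw}{2g^TX}.$$

Very likely, $\phi-1$ has constant sign on $p+h\mathbb B$. If $r>1$, then $H=0$. If $r<1$, homogeneity and convolution give $H=rP^TH_*P/g^TX$, with an error that tends to zero with $\sigma$ and $h$. Each entry of this matrix can be accumulated from the columns of $H_*$ with $O(\nu)$ bits.

*Computing $b$.* Take $p=u'$, and regard $r$ as a function of $s$, with $\ell$ fixed:

$$r(s)=\max\{a_1-sa_2:\ f(z+a_1u'+a_2y)\le\ell\}.$$

This function is convex, and very likely $2^{O(B)}$-Lipschitz. The line search $(z+r(s)u',\,y+su')$ gives $\Gamma(s)$ by (21). It also gives a step $\alpha$ with $-\alpha\in\partial r(s)$.

Round $\alpha$ to accuracy $\varepsilon_1$, and add a seed variable uniform on $[-\varepsilon_1,\varepsilon_1]$, to obtain $\hat\alpha$. Put $\hat r=r(s)-\hat\alpha h'$, and make the second line search $(z+\hat ru',\,y+(s+h')u')$.

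Let $\beta=\hat r-r(s+h')$. The mean over $s$ of $r'(s+h')-r'(s)$ is at most $2^{O(B)}h'$. So, for small $h'$, it is very likely that $|\beta|\le3\varepsilon_1h'$. Given all other variables, $\beta$ has density at most $1/(2\varepsilon_1h')$.

Apply (20) with $s+h'$ in place of $s$. It shows that formula (21), evaluated on the second answer, very likely gives $\Gamma(s+h')$ within $2^{O(B)}\varepsilon_1h'$. The constant here does not depend on $\varepsilon_1$. By (18), it is very likely that $|b|\le2^{O(B)}$. So device (a) computes $b$ within $2^{O(B)}\varepsilon_1$. A sufficiently small $\varepsilon_1=2^{-O(B)}$ completes the proof. ∎

We can now prove the main result.

**Theorem 2:** For each $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Let $n\ge2$, $0<\varepsilon<LR$ and $\nu=n\lceil\log_2(nLR/\varepsilon)\rceil$. In the model of Section 2, for every $f$ satisfying Assumption 1, Algorithm 1 outputs a point $x$ with

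$$f(x)-\min f\le\varepsilon$$

with probability at least $2/3$. It uses at most $C_\delta\,\nu^{1+\delta}$ bits of storage and at most $\nu^{C_\delta}$ exact line searches.

**Proof:** Suppose that iteration $k$ starts with a $\nu^{2C_1+2}$-rounding of $K(\ell_k)$. This holds for $k=0$. With probability $1-O(\nu^{-2})$, the conclusions of Lemmas 2, 3, 4 and 6 all hold in this iteration.

Apply Lemma 1 to the computed approximation of $M$, obtaining $T$. By Lemma 4 and (8), $(z,\nu^{-C_1}T)$ is a $\nu^{2C_1+2}$-rounding of $K(\ell_{k+1})$. The constant $C_1$ does not depend on the quality of the old rounding, since Step 1 restores (7). So the hypothesis is reproduced.

The new rounding is defined by the new stored data alone. Hence the nesting depth of implicit matrices stays bounded, and each iteration makes $\nu^{O(1)}$ line searches. At any time the method holds the data of at most two iterations. These are $O(m^2)$ vectors of $O(\nu)$ bits each, which is $O(\nu^{1+\delta})$ bits.

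By (8), an iteration that does not stop multiplies $\ell_k-f^*$ by at most $1-1/(12n+4)$. Since $\gamma\le\ell_k-f^*$ and $\ell_0-f^*\le3$, the method stops after $O(\nu)$ iterations. At that moment,

$$f(z)-f^*\le\ell_k-f^*\le(3n+1)\gamma\le\varepsilon .$$

The total failure probability is $O(1/\nu)$, which is at most $1/3$. ∎

## 4 Remarks on Existing Methods

We first compare with low-storage methods. The subgradient method needs $O((LR/\varepsilon)^2)$ steps [5]. On smooth strongly convex functions with condition number $\kappa$, the accelerated gradient method needs $O(\sqrt\kappa\log(1/\varepsilon))$ steps [6].

Theorem 2 covers the second class too. Let $f$ be $\mu$-strongly convex with a $\kappa\mu$-Lipschitz gradient, and let $f(x_0)=0$. Since $|\nabla f|^2\le2\kappa\mu(f-f^*)$, Assumption 1 holds with $R=2|\nabla f(x_0)|/\mu$ and $L=7\kappa\mu R$. So the number of line searches is polynomial in $n$, $\log\kappa$ and $\log(\mu R^2/\varepsilon)$. No continuity of the Hessian is required.

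Secondly, consider cutting plane methods. Their cost is polynomial in $\nu$, but they store a quadratic amount of data [5,18]. The closest published upper bound that we know is due to Blanchard, Zhang and Jaillet [8]. With $L=R=1$ and $1\le p\le n$, their deterministic first-order method uses $O((n^2/p)\log(1/\varepsilon))$ bits and $(O((n/p)\log(1/\varepsilon)))^p$ calls. At storage $n^{1+\delta}\log(1/\varepsilon)$, the exponent $p$ is $n^{1-\delta}$. Theorem 2 has a constant exponent, at the price of randomization and exact line searches.

Thirdly, the lower bounds in [9–12] show that small storage forces a polynomial loss in first-order convex minimization. For feasibility problems with a separation oracle, the loss is far greater [13,14]. In particular, for $e^{-n^{o(1)}}\le\varepsilon\le n^{-1/2}$, a randomized method with fewer than $n^{1+\delta}$ bits needs $n^{-2\delta}\varepsilon^{-2(1-4\delta)+o(1)}$ calls [13]. Theorem 2 shows that no such bound holds for convex minimization in the model of Section 2.

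**Remark 3:** *Several ingredients have precedents.*

- *Rounding by a random walk follows [15,18], and Lemma 1 is classical linear algebra.*
- *Blanchard [13, Section 3.1] observed that a random low-dimensional subspace meets all facets of a cube. Theorem 1 is a statement of this kind for general convex functions.*
- *Averaging over random subspaces was analysed by harmonic methods in [19]. The null vector argument resembles constant rank theorems for convex functions [20].*
- *Estimate (16) is a quantitative relative of Alberti's rank-one theorem [21], and Lemma 5 is a differentiation result in the manner of Dorronsoro [22].*

*To our knowledge, Theorems 1 and 2, and the recovery of the metric from tangent lines, are new.*

**Remark 4:** *Algorithm 1 is not literally of the form (2). It stores random directions rather than recent gradients, and their number grows like $\nu^\delta$. It also requires convexity, which [1] does not.*

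## 5 Final Remarks

We have shown that Lipschitz convex functions with a bounded level set can be minimized with almost linear storage and polynomially many exact line searches, by a randomized method with real-valued queries and a free seed. In this sense, the finite termination of conjugate gradients has a counterpart that needs no smoothness.

The method is not practical. The exponent $C_\delta$ is very large, and the increments $h$ and $h'$ are extremely small. The result also does not settle Question 2 of Woodworth and Srebro [7] as posed. That question asks for a deterministic method with only a first-order oracle, and with storage linear up to logarithmic factors. In our proof, exact line searches are needed only for the vectors $b$ in (5). We do not know how to replace them by inexact searches.
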